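\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\dvert}{\mathbin{\|}}

\title{Sharp Convergence of Every $\Phi$-Divergence Along the\\ Unadjusted Langevin Algorithm and Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

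\begin{abstract}
Mitra and Wibisono showed that a smooth $\Phi$-divergence decays exponentially along the Unadjusted Langevin Algorithm and the Proximal Sampler when the stationary law satisfies the Sobolev inequality attached to that particular $\Phi$. We show that a single functional inequality controls all $\Phi$-divergences, with no regularity of $\Phi$. Under a log-Sobolev inequality, the divergence is at most that of a one-dimensional Ornstein--Uhlenbeck process which starts with the same distribution of the likelihood ratio and is delayed by three units of time. This holds for every convex $\Phi$ and every initial density. Gaussian targets attain the bound with no delay, and in general some delay is necessary. Under a Poincar\'e inequality alone, the same comparison holds with the Langevin dynamics of the logistic distribution, slowed by a universal factor. The results include total variation and hockey-stick divergences, and they answer two questions of Mitra and Wibisono. The main step shows that forward and reverse hypercontractivity imply Borell's noise stability inequality, with the correlation multiplied by $16$.
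\end{abstract}

\section{Introduction}\label{sec:intro}

Markov chains are the standard tool for drawing samples from a distribution $\nu\propto\exp(-f)$ on $\R^d$. The number of steps required depends on how the error is measured, and statistics, information theory and differential privacy each prefer a different measure. Most of these measures are $\Phi$-divergences. For a convex function $\Phi\colon(0,\infty)\to\R$ with $\Phi(1)=0$, extended to $0$ by its limit, and for distributions $\rho\ll\pi$, let
\[
\sfD_\Phi(\rho\dvert\pi)=\E_\pi\Big[\Phi\Big(\frac{\mathrm d\rho}{\mathrm d\pi}\Big)\Big].
\]
The choices $x\log x$, $(x-1)^2$, $\frac12(\sqrt x-1)^2$ and $\frac12|x-1|$ give the KL divergence, the chi-squared divergence, the squared Hellinger distance and the total variation (TV) distance. The choices $(x-y)_+$ with $y\ge1$ give the hockey-stick divergences.

Mitra and Wibisono~\cite{MW} studied the Unadjusted Langevin Algorithm (ULA) and the Proximal Sampler. Write $\rho_k$ for the law of the $k$-th iterate and $\pi$ for the stationary law. Their main theorems have the form
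\begin{equation}\label{eq:MW}
\sfD_\Phi(\rho_k\dvert\pi)\le e^{-2k\tau}\,\sfD_\Phi(\rho_0\dvert\pi),
\end{equation}
where $\tau\approx\alpha\eta$ for a small step size $\eta$. They assume that $\Phi$ is twice differentiable and strictly convex, and that $\pi$ satisfies the $\Phi$-Sobolev inequality $2\alpha\,\E_\pi\Phi(g)\le\E_\pi[\Phi''(g)\|\nabla g\|^2]$ for all densities $g$. Each divergence thus needs its own hypothesis. In~\cite[Section~5]{MW} they ask whether one fixed assumption, such as a log-Sobolev inequality, gives mixing in many $\Phi$-divergences. They also ask whether nonsmooth divergences such as TV and hockey-stick can be treated directly.

We answer both questions for all convex $\Phi$, under either of the following assumptions.

\begin{definition}
A distribution $\pi$ satisfies a log-Sobolev inequality (LSI), respectively a Poincar\'e inequality (PI), with constant $\alpha>0$ if for all bounded $C^1$ functions $g$,
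\[
\alpha\,\Ent_\pi(g^2)\le2\,\E_\pi\|\nabla g\|^2,\qquad\text{respectively}\qquad\alpha\,\Var_\pi(g)\le\E_\pi\|\nabla g\|^2 .
\]
Here $\Ent_\pi(g)=\E_\pi[g\log g]-\E_\pi[g]\log\E_\pi[g]$.
\end{definition}

Every $\Phi$-Sobolev inequality with $\Phi''(1)>0$ implies the PI with the same constant~\cite[Proposition~1.8]{KO}.

An answer for all $\Phi$ cannot have the form~\eqref{eq:MW}. For TV or squared Hellinger distance, no such bound holds even when the target is Gaussian (Proposition~\ref{prop:which}). We instead bound $\sfD_\Phi(\rho_k\dvert\pi)$ by the same divergence along a fixed one-dimensional diffusion, which we now describe.

\subsection{Langevin dynamics}

The Langevin dynamics for $\nu\propto\exp(-f)$ is $\mathrm dX_t=-\nabla f(X_t)\D t+\sqrt2\D W_t$, where $W$ is a standard Brownian motion. We use two instances on $\R$:
\begin{align*}
\gamma&=\N(0,1), & \mathrm dS_t&=-S_t\D t+\sqrt2\D W_t,\\
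\ell(\mathrm ds)&=\frac{e^s}{(1+e^s)^2}\D s, & \mathrm dS_t&=-\tanh(S_t/2)\D t+\sqrt2\D W_t.
\end{align*}
The first is the Ornstein--Uhlenbeck process, and $\ell$ is the logistic distribution. For $\mu\in\{\gamma,\ell\}$, let $\bT_t=\bT^\mu_t$ be the corresponding semigroup. It is reversible for $\mu$, and it maps nondecreasing functions to nondecreasing functions.

\begin{definition}\label{def:curve}
Let $h=\mathrm d\rho_0/\mathrm d\pi$ and $\mu\in\{\gamma,\ell\}$. Let $h^\mu\colon\R\to[0,\infty)$ be the nondecreasing function whose law under $\mu$ is the law of $h$ under $\pi$. The \emph{comparison curve} of $(\rho_0,\pi)$ is
\[
\sfH^\mu_\Phi(t)=\E_\mu\big[\Phi(\bT_th^\mu)\big]\quad(t\ge0),\qquad \sfH^\mu_\Phi(t)=\sfD_\Phi(\rho_0\dvert\pi)\quad(t\le0).
\]
\end{definition}

Thus $\sfH^\mu_\Phi(t)$ is the divergence from $\mu$ at time $t$ of the one-dimensional dynamics started from the density $h^\mu$. It is nonincreasing in $t$. It depends on the target and on the dimension only through the law of the initial likelihood ratio.

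\subsection{Unadjusted Langevin algorithm}

ULA with step size $\eta>0$ is the iteration
\[
X_{k+1}=F(X_k)+\sqrt{2\eta}\,Z_k,\qquad F(x)=x-\eta\nabla f(x),
\]
where the $Z_k\sim\N(0,I)$ are independent. As in~\cite{MW}, we measure convergence to its stationary law $\nu^\eta$. We prove the following theorem in Section~\ref{sec:ula}.

\begin{theorem}\label{thm:ula}
Suppose that $F$ is $M$-Lipschitz with $M>0$, and that $\nu^\eta$ is stationary for ULA. Let $X_k\sim\rho_k$ follow ULA from any $\rho_0\ll\nu^\eta$. For $\alpha>0$ put $\tau=\frac12\log(1+2\alpha\eta/M^2)$. The following hold for every convex $\Phi$ and every $k\ge0$.
\begin{enumerate}
\item[(a)] If $\nu^\eta$ satisfies an LSI with constant $\alpha$, then $\sfD_\Phi(\rho_k\dvert\nu^\eta)\le\sfH^\gamma_\Phi(k\tau-3)$.
\item[(b)] If $\nu^\eta$ satisfies a PI with constant $\alpha$, then $\sfD_\Phi(\rho_k\dvert\nu^\eta)\le\sfH^\ell_\Phi\big(c(k\tau-3)\big)$, where $c>0$ is a universal constant.
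\item[(c)] If $M<1$, then $\sfD_\Phi(\rho_k\dvert\nu^\eta)\le\sfH^\gamma_\Phi\big(k\log(1/M)\big)$.
\end{enumerate}
\end{theorem}

If $-LI\preceq\nabla^2f\preceq LI$, one may take $M=1+\eta L$, and $\tau$ is then exactly the rate in~\cite[Theorem~1]{MW}. If also $\nabla^2f\succeq\beta I$ with $\beta>0$, and $\eta<1/L$, then (c) applies with $M=1-\beta\eta$. A singular initial law is handled by starting from $\rho_1$.

For an isotropic Gaussian target and a monotone initial likelihood ratio, the divergence equals $\sfH^\gamma_\Phi(k\tau)$ (Proposition~\ref{prop:tight} in Appendix~\ref{app:ou}). So (c) is exact, and (a) is optimal up to the delay $3$, for each $\Phi$ and each law of the initial likelihood ratio.

\subsection{Proximal Sampler}

The Proximal Sampler~\cite{LST,CCSW} is the Gibbs sampler for $\nu^{XY}(x,y)\propto\exp(-f(x)-\|x-y\|^2/(2\eta))$. Its forward step draws $Y_k\sim\N(X_k,\eta I)$, and its backward step draws $X_{k+1}\sim\nu^{X\mid Y=Y_k}$. As in~\cite{MW}, both steps are exact, so $\nu$ is stationary. We prove the following theorem in Section~\ref{sec:prox}.

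\begin{theorem}\label{thm:prox}
Let $X_k\sim\rho_k$ follow the Proximal Sampler with step size $\eta>0$ from any $\rho_0\ll\nu$. For $\alpha>0$ put $\tau=\log(1+\alpha\eta)$. The following hold for every convex $\Phi$ and every $k\ge0$.
\begin{enumerate}
\item[(a)] If $\nu$ satisfies an LSI with constant $\alpha$, then $\sfD_\Phi(\rho_k\dvert\nu)\le\sfH^\gamma_\Phi(k\tau-3)$.
\item[(b)] If $\nu$ satisfies a PI with constant $\alpha$, then $\sfD_\Phi(\rho_k\dvert\nu)\le\sfH^\ell_\Phi\big(c(k\tau-3)\big)$, where $c>0$ is a universal constant.
\item[(c)] If $\nu$ is $\alpha$-strongly log-concave, then $\sfD_\Phi(\rho_k\dvert\nu)\le\sfH^\gamma_\Phi(k\tau)$.
\end{enumerate}
\end{theorem}

Here $\tau$ is the rate in~\cite[Theorem~2]{MW}, and no smoothness of $f$ is needed. Gaussian targets again attain $\sfH^\gamma_\Phi(k\tau)$. Consequently, fix any divergence, any accuracy and any law of the initial likelihood ratio. The worst mixing time over all targets with LSI constant $\alpha$, in all dimensions, then exceeds that of $\N(0,1/\alpha)$ by at most $\lceil3/\tau\rceil$ steps. The number $3$ in (a) cannot be replaced by $0$ (Proposition~\ref{prop:tight}).

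We give two consequences for both algorithms. The first has the form of~\eqref{eq:MW}. Define the one-dimensional contraction coefficient
\[
\varepsilon^\mu_\Phi(t)=\sup\Big\{\frac{\E_\mu\Phi(\bT_tg)}{\E_\mu\Phi(g)}:\ g\ge0,\ \E_\mu g=1,\ 0<\E_\mu\Phi(g)<\infty\Big\}.
\]
It is submultiplicative in $t$, so it decays exponentially as soon as it is below $1$ at one time. Since $\E_\mu\Phi(h^\mu)=\sfD_\Phi(\rho_0\dvert\pi)$, the theorems immediately give the following.

\begin{corollary}\label{cor:sdpi}
Let $\Phi$ be convex and not affine, let $\sfD_\Phi(\rho_0\dvert\pi)<\infty$, and let $k\tau\ge3$. Under (a) of either theorem,
\[
\sfD_\Phi(\rho_k\dvert\pi)\le\varepsilon^\gamma_\Phi(k\tau-3)\,\sfD_\Phi(\rho_0\dvert\pi).
\]
Under (b), the same holds with the coefficient $\varepsilon^\ell_\Phi(c(k\tau-3))$.
\end{corollary}

A one-dimensional Gaussian target has coefficient exactly $\varepsilon^\gamma_\Phi(k\tau)$. So a divergence contracts under the LSI if and only if it contracts for the Gaussian, and the worst-case exponential rate is the Gaussian one. For smooth $\Phi$ with $1/\Phi''$ concave, $\varepsilon^\gamma_\Phi(t)\le e^{-2t}$ by~\cite[Corollary~2.1]{Cha}, and we obtain~\eqref{eq:MW} up to a factor $e^6$. The next result, proved in Appendix~\ref{app:ou}, decides the question for many other $\Phi$, smooth or not.

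\begin{proposition}\label{prop:which}
Let $\Phi$ be convex and not affine, and put $\omega(x)=\Phi(x)/x$.
\begin{enumerate}
\item[(i)] If $\omega$ has a finite limit at infinity, then $\varepsilon^\gamma_\Phi(t)=1$ for all $t$.
\item[(ii)] Suppose that $\Phi(x)\asymp(x-1)^2$ on $[0,2]$ and $\Phi(2x)\lesssim\Phi(x)$ for $x\ge2$. Then $\varepsilon^\gamma_\Phi(t)<1$ for some $t$ if and only if $\liminf_{x\to\infty}\omega(x^K)/\omega(x)>1$ for some $K>1$.
\end{enumerate}
\end{proposition}

For example, growth like $x(\log x)^b$ suffices in (ii) for every $b>0$. Part (i) covers TV, hockey-stick, squared Hellinger and reverse KL. For these divergences the theorems still give explicit bounds, such as the following (proved in Appendix~\ref{app:ou}). Let $\sfN$ be the standard normal distribution function, and let $G\sim\gamma$.

\begin{corollary}\label{cor:explicit}
Assume (a) of either theorem and $r:=e^{3-k\tau}<1$. Let $\Phi$ be convex.
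\begin{enumerate}
\item[(i)] If $\rho_0\le Q\pi$ with $Q>1$, and $\sfN(-u)=1/Q$, then
$\sfD_\Phi(\rho_k\dvert\pi)\le\E\,\Phi\big(Q\,\sfN\big(\frac{rG-u}{\sqrt{1-r^2}}\big)\big)$.
\item[(ii)] If $\rho_0(A)\le\sfN(\sfN^{-1}(\pi(A))+m)$ for all Borel sets $A$, then
$\sfD_\Phi(\rho_k\dvert\pi)\le\sfD_\Phi(\N(rm,1)\dvert\N(0,1))$.
\end{enumerate}
\end{corollary}

The hypothesis in (ii) is the one used in Gaussian differential privacy~\cite{DRS}. It gives, for instance, TV at most $rm/\sqrt{2\pi}$, squared Hellinger distance at most $r^2m^2/8$, and reverse KL at most $r^2m^2/2$.

\subsection{Related work}

The bound~\eqref{eq:MW} comes from differentiating a divergence along two simultaneous heat flows. This method was used for ULA by Vempala and Wibisono~\cite{VW} and for the Proximal Sampler by Chen, Chewi, Salim and Wibisono~\cite{CCSW}. Klartag and Ordentlich~\cite{KO} studied the resulting contraction coefficients. The results of Chafa\"i~\cite{Cha} invoked in~\cite{MW} need an extra condition on $\Phi$, such as concavity of $1/\Phi''$. Proposition~\ref{prop:which}(i) shows that without some such condition, strong log-concavity does not give~\eqref{eq:MW}.

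For nonsmooth divergences, Daeijavad and Asoodeh~\cite{DA} proved hockey-stick contraction for projected Langevin Monte Carlo, with a rate that depends on the diameter of the domain. Oberd\"orster~\cite{Obe} proved local TV mixing for the Proximal Sampler at large step sizes. Bok, Su and Altschuler~\cite{BSA} obtained Gaussian privacy bounds for noisy gradient descent with convex losses. Closest to our setting, Kook and Vempala~\cite{KV} proved hypercontractivity of the Proximal Sampler under an LSI, which controls R\'enyi divergences of order above one. The forward half of Lemma~\ref{lem:hc}(iii) below is their result.

Comparison with a one-dimensional model is classical under curvature or isoperimetric assumptions. Parts (c) of our theorems adapt the ideas of Borell~\cite{Bor85} and of Bakry and Ledoux~\cite{BL}. The conductance method of Lov\'asz and Simonovits~\cite{LS} is a discrete relative, and the order behind all these comparisons is Blackwell's~\cite{Bla}. Our main contribution is parts (a) and (b), where no isoperimetric inequality is available, since an LSI allows the density to vanish on a hypersurface.

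The proof of (a) uses Gross's argument~\cite{Gro}, Borell's reverse hypercontractivity~\cite{Bor82}, and the two-set estimate of Mossel et al.~\cite{MORSS}. The proof of (b) follows the spirit of Nash's heat kernel lower bound~\cite{Nash}. To our knowledge, Lemmas~\ref{lem:gauss} and~\ref{lem:logistic} are new.

\paragraph{Organization}
Section~\ref{sec:prelim} states the comparison lemmas. Sections~\ref{sec:ula} and~\ref{sec:prox} apply them to the two algorithms, and Section~\ref{sec:disc} lists what remains open. The appendices contain the proofs of the lemmas and the Gaussian calculations.

\section{Preliminaries}\label{sec:prelim}

We write $\varphi=\sfN'$. For a positive random variable $U$ and real $q\neq0$, let $\|U\|_q=(\E U^q)^{1/q}$, and let $\|U\|_0=\exp(\E\log U)$. Markov chains need not be homogeneous in time.

\subsection{$\Phi$-divergences and Gaussian steps}

Let $\Phi''$ be the distributional second derivative of $\Phi$, a nonnegative measure. Taylor's formula at $1$ and Tonelli's theorem show that, for $w\ge0$ with $\E w=1$,
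\begin{equation}\label{eq:rep}
\E\Phi(w)=\int_{(0,\infty)}\big[\E(w-y)_+-(1-y)_+\big]\,\Phi''(\mathrm dy).
\end{equation}
If $(X_k)$ is either algorithm \emph{started from its stationary law $\pi$}, and $h=\mathrm d\rho_0/\mathrm d\pi$, then
\begin{equation}\label{eq:ratio}
\frac{\mathrm d\rho_k}{\mathrm d\pi}(X_k)=\E[h(X_0)\mid X_k].
\end{equation}
It therefore suffices to study the stationary pair $(X_0,X_k)$.

For absolutely continuous laws, the LSI and the PI extend by approximation to bounded locally Lipschitz functions. We also use the following standard stability properties.

\begin{lemma}[{\cite[Remark~7 and Corollary~3.1]{Cha}}]\label{lem:stab}
Suppose that the law of $X$ satisfies an LSI with constant $1/C$, and that $W$ is independent of $X$. Then $X+W_t$ satisfies an LSI with constant $1/(C+t)$. If $X$ has a density and $F$ is $M$-Lipschitz, then $F(X)$ satisfies an LSI with constant $1/(M^2C)$. The same statements hold for the PI.
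\end{lemma}

A \emph{Gaussian step} of a Markov chain is a transition $X\to X+W_T$, with $W$ independent of the past. We regard the intermediate points $Y_t=X+W_t$ as states of the chain too. If $X$ satisfies an LSI (respectively a PI) with constant $1/C$, we say that the step has \emph{LSI length} (respectively \emph{PI length})
\[
\lambda=\int_0^T\frac{\mathrm dt}{C+t}=\log\Big(1+\frac TC\Big).
\]
By Lemma~\ref{lem:stab}, a step can be cut into two steps of any prescribed lengths that sum to $\lambda$.

The next lemma is a form of de Bruijn's identity for bounded functions; compare~\cite{CCSW,KO,MW}. It is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:bruijn}
Let $(Y_t)_{0\le t\le T}$ be a Gaussian step. Let $U$ be a function of a state at or before $Y_0$, with values in a compact interval $I$, and write $\E[U\mid Y_t]=w_t(Y_t)$. Let $\psi(t,x)$ be either $C^{1,2}$ on $[0,T]\times I$, or independent of $t$, $C^1$ and piecewise $C^2$ on $I$. Then $\E\psi(t,w_t(Y_t))$ is locally absolutely continuous on $(0,T)$, with derivative
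\[
\E\big[\partial_t\psi(t,w_t(Y_t))-\tfrac12\,\partial_x^2\psi(t,w_t(Y_t))\,\|\nabla w_t(Y_t)\|^2\big].
\]
If $U$ is a function of a state at or after $Y_T$, the same holds with $+\frac12$ in place of $-\frac12$.
\end{lemma}

\subsection{Domination by a one-dimensional model}

The following notion takes the place of the contraction coefficient in~\cite{MW}.

\begin{definition}\label{def:dom}
Let $(S_t)$ be the stationary Langevin dynamics for $\mu\in\{\gamma,\ell\}$. A pair $(X,Y)$ is \emph{$(\mu,t)$-dominated} if
\[
\P(A\cap B)\le\P(S_0>u,\ S_t>v)
\]
whenever $u,v\in\R$, $A\in\sigma(X)$ and $B\in\sigma(Y)$ satisfy $\P(A)=\mu(u,\infty)$ and $\P(B)=\mu(v,\infty)$.
\end{definition}

The inequality is automatic if $u$ or $v$ is infinite. Every pair is $(\mu,0)$-dominated. By reversibility, the notion is symmetric in $X$ and $Y$. For $\mu=\gamma$ it is the conclusion of Borell's theorem~\cite{Bor85} at correlation $e^{-t}$. The next lemma is proved in Appendix~\ref{app:basic}.

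\begin{lemma}\label{lem:dom}
\leavevmode
\begin{enumerate}
\item[(i)] If the stationary pair $(X_0,X_k)$ is $(\mu,t)$-dominated, then $\sfD_\Phi(\rho_k\dvert\pi)\le\sfH^\mu_\Phi(t)$ for all convex $\Phi$ and all $\rho_0\ll\pi$.
\item[(ii)] Let $X\to Y\to Z$ be a Markov chain. If $(X,Y)$ is $(\mu,s)$-dominated and $(Y,Z)$ is $(\mu,t)$-dominated, then $(X,Z)$ is $(\mu,s+t)$-dominated.
\end{enumerate}
\end{lemma}

\subsection{Three criteria for domination}

\begin{definition}
Let $0<\theta\le1$. A pair $(X,Y)$ is \emph{$\theta$-hypercontractive} if the following holds for every function $h$ bounded away from $0$ and $\infty$, every real $q\ne1$, and $p=1+\theta^2(q-1)$:
\[
\big\|\E[h(X)\mid Y]\big\|_q\le\|h(X)\|_p\ \text{ if }q>1,\qquad
\big\|\E[h(X)\mid Y]\big\|_q\ge\|h(X)\|_p\ \text{ if }q<1.
\]
\end{definition}

\begin{lemma}\label{lem:hc}
\leavevmode
\begin{enumerate}
\item[(i)] Every pair is $1$-hypercontractive, and the parameters $\theta$ multiply along a Markov chain.
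\item[(ii)] A pair $(X,Y)$ is $\theta$-hypercontractive if and only if, for all $h,g$ bounded away from $0$ and $\infty$ and all $p,s$ with $(p-1)(s-1)=\theta^2$,
\[
\E[h(X)g(Y)]\le\|h(X)\|_p\|g(Y)\|_s\quad\text{when }p,s>1,
\]
and the reverse inequality holds when $p,s<1$. In particular, the notion is symmetric in $X$ and $Y$.
\item[(iii)] A Gaussian step of LSI length $\lambda$ is $e^{-\lambda/2}$-hypercontractive.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:hc} is proved in Appendix~\ref{app:basic}. The three criteria below are proved in Appendices~\ref{app:gauss}, \ref{app:logistic} and~\ref{app:exact}.

\begin{lemma}\label{lem:gauss}
A $\theta$-hypercontractive pair with $16\theta<1$ is $\big(\gamma,\log\frac1{16\theta}\big)$-dominated.
\end{lemma}

\begin{lemma}\label{lem:logistic}
There is a universal $c_0>0$ with the following property. If a Markov chain from $X$ to $Y$ contains Gaussian steps of total PI length at least $2$, then $(X,Y)$ is $(\ell,c_0)$-dominated.
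\end{lemma}

\begin{lemma}\label{lem:exact}
Suppose that the law of $X$ is a weak limit of $\sqrt C$-Lipschitz images of standard Gaussian vectors. Then the Gaussian step $(X,X+W_T)$ is $\big(\gamma,\frac12\log(1+T/C)\big)$-dominated.
\end{lemma}

\section{Convergence Along ULA}\label{sec:ula}

\subsection{Proof outline}

One iteration consists of the map $X_j\to F(X_j)$ and a Gaussian step with $T=2\eta$. Under an LSI, we first accumulate hypercontractivity over all $k$ iterations, which loses nothing. We convert it into domination only at the end. The factor $16$ is thus paid once, and it appears as a delay and not as a loss in the rate. Under a PI we prove domination block by block. When $M<1$ we prove it for each iteration.

\subsection{Proof of Theorem~\ref{thm:ula}}

Let $(X_j)$ be the stationary chain. For $k\tau\le3$, parts (a) and (b) are the data processing inequality, so assume $k\tau>3$ in these parts. By Lemma~\ref{lem:stab}, $F(X_j)$ satisfies the assumed inequality with constant $\alpha/M^2$. Each Gaussian step therefore has length $\log(1+2\alpha\eta/M^2)=2\tau$.

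(a) By Lemma~\ref{lem:hc}, $(X_0,X_k)$ is $e^{-k\tau}$-hypercontractive. As $\log16<3$, Lemma~\ref{lem:gauss} shows that it is $(\gamma,k\tau-\log16)$-dominated. Apply Lemma~\ref{lem:dom}(i) and the monotonicity of $\sfH_\Phi^\gamma$.

(b) The total PI length is at least $k\tau$. Cut the chain into $\lfloor k\tau/2\rfloor$ consecutive blocks, each of length at least $2$, splitting Gaussian steps where necessary. By Lemmas~\ref{lem:logistic} and~\ref{lem:dom}(ii), $(X_0,X_k)$ is $(\ell,c_0\lfloor k\tau/2\rfloor)$-dominated. Lemma~\ref{lem:dom}(i) gives the claim with $c=c_0/2$.

(c) Started from a fixed point, the $n$-th iterate is a Lipschitz function of $(Z_0,\dots,Z_{n-1})$, with squared constant at most $2\eta\sum_{j\ge0}M^{2j}=2\eta/(1-M^2)$. It converges in law to $\nu^\eta$, because two chains driven by the same noise approach each other geometrically. So Lemma~\ref{lem:exact} applies to $F(X_j)$ with $C=2\eta M^2/(1-M^2)$, for which $1+2\eta/C=M^{-2}$. By Lemma~\ref{lem:dom}(ii), $(X_0,X_k)$ is $(\gamma,k\log(1/M))$-dominated, and Lemma~\ref{lem:dom}(i) applies. \qed

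\section{Convergence Along Proximal Sampler}\label{sec:prox}

Consider the chain $X_0\to Y_0\to X_1\to\cdots$ with $X_0\sim\nu$.

\subsection{Forward step}

The transition $X_j\to Y_j$ is a Gaussian step with $T=\eta$ and $C=1/\alpha$, so its length is $\tau$. Under an LSI it is $e^{-\tau/2}$-hypercontractive, by Lemma~\ref{lem:hc}(iii). Caffarelli's theorem~\cite{Caf} states that an $\alpha$-strongly log-concave law is an $\alpha^{-1/2}$-Lipschitz image of $\N(0,I)$. For such a target, Lemma~\ref{lem:exact} shows that the step is $(\gamma,\tau/2)$-dominated.

\subsection{Backward step}

The pairs $(X_{j+1},Y_j)$ and $(X_j,Y_j)$ both have law $\nu^{XY}$. Hypercontractivity and domination are symmetric notions, so both conclusions for the forward step also hold for $(Y_j,X_{j+1})$.

\subsection{Proof of Theorem~\ref{thm:prox}}

As before, we may assume $k\tau>3$ in (a) and (b). In (a), the pair $(X_0,X_k)$ is $e^{-k\tau}$-hypercontractive, hence $(\gamma,k\tau-\log16)$-dominated. In (b), the forward steps have total PI length $k\tau$. Cutting into blocks as in Section~\ref{sec:ula} shows that $(X_0,X_k)$ is $(\ell,c_0\lfloor k\tau/2\rfloor)$-dominated. In (c), it is $(\gamma,k\tau)$-dominated by Lemma~\ref{lem:dom}(ii). In each case Lemma~\ref{lem:dom}(i) finishes the proof. \qed

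\section{Discussion}\label{sec:disc}

Under an LSI, the Gaussian is the worst target for both algorithms in every $\Phi$-divergence, up to a bounded delay. This does not make~\eqref{eq:MW} redundant. When the $\Phi$-Sobolev constant of a given target is known, that bound has no delay and may use a larger $\alpha$.

Several questions remain. We have not optimized the factor $16$ in Lemma~\ref{lem:gauss}, and we do not know the best delay. The constant $c$ in the Poincar\'e case is very small, and we make no claim that it is sharp. Finally, as in~\cite{MW}, parts (a) and (b) of Theorem~\ref{thm:ula} place the hypothesis on $\nu^\eta$, and we do not estimate the bias between $\nu^\eta$ and $\nu$.

\appendix

\section{Proofs of Lemmas~\ref{lem:bruijn}, \ref{lem:dom} and~\ref{lem:hc}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:bruijn}]
In the first case,
\[
w_t(y)=\frac{\E[Ue^{-\|y-Y_0\|^2/(2t)}]}{\E[e^{-\|y-Y_0\|^2/(2t)}]}
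\]
is smooth for $t>0$. On compact subintervals of $(0,T)$, the continuous process $w_t(Y_t)$ therefore has quadratic variation $\int\|\nabla w_t(Y_t)\|^2\D t$. This is a limit in probability of sums of squared increments, so it is unchanged when time is reversed. Also $w_t(Y_t)=\E[U\mid Y_s,\ t\le s\le T]$ is a bounded martingale in reversed time. Apply It\^o's formula in reversed time (the It\^o--Tanaka formula if $\psi$ is only piecewise $C^2$), and take expectations.

In the second case, $w_t$ is the heat semigroup at time $T-t$ applied to a bounded function. So $w_t(Y_t)$ is a bounded martingale in forward time, and the same formulas apply directly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $(X,Y)$ be $(\mu,t)$-dominated. Let $h(X)\ge0$ be integrable, with nondecreasing rearrangement $h^\mu$, and put $w=\E[h(X)\mid Y]$. Each set $\{h^\mu>y\}$ is a half-line of $\mu$-measure $\P(h(X)>y)$. So if $B\in\sigma(Y)$ and $\P(B)=\mu(v,\infty)$, then
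\[
\E[w\one_B]=\int_0^\infty\P(\{h(X)>y\}\cap B)\D y\le\E[h^\mu(S_0)\one_{S_t>v}]=\int_v^\infty\bT_th^\mu\D\mu .
\]
Take $B=\{w>y\}$ and subtract $y\P(B)$ to get
\begin{equation}\label{eq:hinge}
\E(w-y)_+\le\E_\mu(\bT_th^\mu-y)_+\qquad(y\ge0).
\end{equation}
With~\eqref{eq:rep} and~\eqref{eq:ratio}, this proves (i).

For (ii), let $A\in\sigma(X)$ and $B\in\sigma(Z)$ have probabilities $\mu(u,\infty)$ and $\mu(v,\infty)$. Put $a=\P(A\mid Y)$ and $b=\P(B\mid Y)$, and let $b^\mu$ be the nondecreasing rearrangement of $b$. The functions $\tilde a=\bT_s\one_{(u,\infty)}$ and $\tilde b=\bT_t\one_{(v,\infty)}$ are nondecreasing. By the Markov property and the domination of $(X,Y)$,
\[
\P(A\cap B)=\E[ab]=\int_0^1\P(A\cap\{b>y\})\D y\le\int\tilde a\,b^\mu\D\mu .
\]
Fix $z$ and put $y=\tilde b(z)$. Applying~\eqref{eq:hinge} to the pair $(Z,Y)$ gives
\[
\int_z^\infty(b^\mu-y)\D\mu\le\E(b-y)_+\le\E_\mu(\tilde b-y)_+=\int_z^\infty(\tilde b-y)\D\mu .
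\]
Thus $\int_z^\infty b^\mu\D\mu\le\int_z^\infty\tilde b\D\mu$ for all $z$. Integrating over the level sets of $\tilde a$ yields
\[
\int\tilde a\,b^\mu\D\mu\le\int\tilde a\,\tilde b\D\mu=\P(S_0>u,\ S_{s+t}>v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hc}]
Part (i) follows from Jensen's inequality and the tower property.

For (ii), put $w=\E[h(X)\mid Y]$ and let $(q-1)(s-1)=1$. By H\"older's inequality and its reverse form (Jensen's inequality when $q=s=0$), $\|w\|_q$ is the supremum of $\E[wg(Y)]/\|g(Y)\|_s$ over $g$ if $q>1$, and the infimum if $q<1$. Both are attained at $g(Y)=w^{q-1}$. Finally, $p-1=\theta^2(q-1)$ is the same as $(p-1)(s-1)=\theta^2$.

For (iii), fix $p\ne1$ and put $q=q(t)=1+(p-1)(C+t)/C$. Let $w_t(Y_t)=\E[h(Y_0)\mid Y_t]$ and $\Lambda(t)=\log\|w_t(Y_t)\|_{q(t)}$, which is continuous on $(0,T]$. We have $q'=(q-1)/(C+t)$. Away from the possible single zero of $q$, Lemma~\ref{lem:bruijn} gives
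\[
\Lambda'(t)=\frac{q-1}{q^2\,\E w_t^q}\Big[\frac{\Ent(w_t^q)}{C+t}-2\,\E\|\nabla w_t^{q/2}\|^2\Big],
\]
with expectations under the law of $Y_t$. The bracket is nonpositive by Lemma~\ref{lem:stab}.

If $p>1$, then $\Lambda$ is nonincreasing, and $\Lambda(t)\le\log\|h(Y_0)\|_{q(t)}$ by (i). Letting $t\downarrow0$ gives $\Lambda(T)\le\log\|h(Y_0)\|_p$. If $p<1$, all these inequalities are reversed. Since $p-1=e^{-\lambda}(q(T)-1)$, the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $A\in\sigma(X)$ and $B\in\sigma(Y)$ satisfy $\P(A)=\sfN(-u)$ and $\P(B)=\sfN(-v)$. By symmetry, assume $|u|\ge|v|$. Put
\[
r=16\theta,\qquad c_*=\sqrt{8/\pi},\qquad U=\max(|u|,c_*),\qquad V=\max(|v|,c_*).
\]
Let $A_1=A$ and $A_0=A^c$, define $B_1,B_0$ likewise, and put $p_{ij}=\P(A_i\cap B_j)$. With the marginals fixed, the log odds ratio
\[
\mathcal L=\log\frac{p_{11}\,p_{00}}{p_{10}\,p_{01}}
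\]
is strictly increasing in $p_{11}$. Let $q_{ij}(s)$ and $\mathcal L(s)$ be the corresponding quantities for the events $\{G_1>u\}$ and $\{G_2>v\}$, where $G_1,G_2$ are standard Gaussians with correlation $s$. It suffices to show $\mathcal L\le\mathcal L(r)$.

We use the classical bounds
\begin{equation}\label{eq:polya}
e^{-2z^2/\pi}\le4\,\sfN(z)\sfN(-z)\le e^{-z^2/2},
\end{equation}
the first of which is P\'olya's. Indeed, $1-4\sfN(z)\sfN(-z)$ is the Gaussian measure of the square $[-|z|,|z|]^2$. It lies between the measures of the inscribed disc and of the centered disc of the same area.

\paragraph{Step 1: an upper bound on $\mathcal L$.}
Consider events $A'\in\sigma(X)$ and $B'\in\sigma(Y)$ of probabilities $e^{-x^2/2}$ and $e^{-y^2/2}$, with $x,y>0$. For positive exponents, Lemma~\ref{lem:hc}(ii) extends to indicators by continuity. Apply it with the two pairs of exponents
\[
\Big(1+\frac{\theta y}x,\ 1+\frac{\theta x}y\Big)\qquad\text{and}\qquad\Big(\frac{1-\theta^2}{1+\theta y/x},\ \frac{1-\theta^2}{1+\theta x/y}\Big).
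\]
Both satisfy $(p-1)(s-1)=\theta^2$. Using $1/(1+z)\ge1-z$ for the first pair, we obtain
\[
-\frac{2\theta xy+\theta^2(x^2+y^2)}{2(1-\theta^2)}\le\log\frac{\P(A'\cap B')}{\P(A')\P(B')}\le\theta xy .
\]
Write $\P(A_i)=e^{-x_i^2/2}$ and $\P(B_j)=e^{-y_j^2/2}$, and put $\bar x=x_0+x_1$ and $\bar y=y_0+y_1$. Use the upper bound for $p_{11},p_{00}$ and the lower bound for $p_{10},p_{01}$. The marginals cancel, so
\[
\mathcal L\le\frac{\theta\bar x\bar y+\frac12\theta^2(\bar x^2+\bar y^2)}{1-\theta^2}.
\]
By~\eqref{eq:polya},
\[
\bar x^2\le2(x_0^2+x_1^2)=-4\log\big(\sfN(u)\sfN(-u)\big)\le8\log2+\frac{8u^2}\pi\le\Big(\pi\log2+\frac8\pi\Big)U^2\le4.75\,U^2 .
\]
Likewise $\bar y^2\le4.75\,V^2$. Since $V\le U$ and $4.75/(1-\theta^2)\le4.8$,
\begin{equation}\label{eq:upper}
\mathcal L\le4.8\,(\theta UV+\theta^2U^2)\le U\,(0.3\,rV+0.02\,r^2U).
\end{equation}

\paragraph{Step 2: a lower bound on $\mathcal L(r)$.}
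Let $\varphi_s$ be the density of $(G_1,G_2)$, for $0\le s<1$. Plackett's identity~\cite{Pla} states that $q_{11}'(s)=\varphi_s(u,v)$. Hence
\[
\mathcal L(0)=0,\qquad\mathcal L'(s)=\varphi_s(u,v)\sum_{i,j}\frac1{q_{ij}(s)}.
\]
Put $a=\frac{u-sv}{1-s^2}$ and $b=\frac{v-su}{1-s^2}$. The largest eigenvalue of the covariance matrix is $1+s$, so
\[
\varphi_s(u+y,v+z)\le\varphi_s(u,v)\exp\Big(-ay-bz-\frac{y^2+z^2}{2(1+s)}\Big)\qquad(y,z\in\R).
\]
Define
\[
R(\xi)=\int_0^\infty e^{-\xi y-y^2/(2(1+s))}\D y,\qquad m(\xi)=\frac1{R(\xi)}+\frac1{R(-\xi)} .
\]
Integrating over the four quadrants bounds the four $q_{ij}(s)$ by the four numbers $\varphi_s(u,v)R(\pm a)R(\pm b)$. Therefore $\mathcal L'(s)\ge m(a)m(b)$.

We have $m(\xi)\ge|\xi|$, since $R(|\xi|)\le1/|\xi|$. With $z=\xi\sqrt{1+s}$, the bound~\eqref{eq:polya} also gives
\[
m(\xi)=\frac{\varphi(z)}{\sqrt{1+s}\;\sfN(z)\sfN(-z)}\ge\frac{c_*}{\sqrt{1+s}} .
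\]
As $|u|\ge|v|$, we have $|a|\ge|u|/(1+s)$, so $m(a)\ge U/(1+s)$. On $[0,1]$ we have $(1+s)^{3/2}\le3$ and $(1+s)(1-s^2)\le32/27$. Consequently
\[
\mathcal L(r)\ge UJ,\qquad J=\int_0^r\max\Big(\frac{c_*}3,\ \frac{27}{32}\,|v-su|\Big)\D s .
\]
For $0\le s_0\le r$, subtracting the integral of $v-su$ over $[s_0,r]$ from its integral over $[0,s_0]$ shows that
\[
\int_0^r|v-su|\D s\ge\big|v(2s_0-r)-u(s_0^2-r^2/2)\big| .
\]
The choices $s_0=r/\sqrt2$ and $s_0=r/2$ give the lower bounds $(\sqrt2-1)r|v|$ and $r^2|u|/4$. Now $\frac{27}{32}(\sqrt2-1)>\frac13$, $\frac{27}{128}>\frac15$, and $J\ge rc_*/3$. It follows that $J\ge rV/3$ and $J\ge r^2U/5$. Averaging these with weights $0.9$ and $0.1$,
\[
\mathcal L(r)\ge U\,(0.3\,rV+0.02\,r^2U).
\]
Together with~\eqref{eq:upper}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:logistic}}\label{app:logistic}

We first show that, under a PI, the conditional probability of an event cannot stay concentrated on a small set.

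\begin{lemma}\label{lem:leak}
Suppose that a Markov chain from $X$ to $Y$ contains Gaussian steps of total PI length at least $1$. Let $A\in\sigma(X)$, let $0<a=\P(A)\le b\le\frac23$, and put $\epsilon=\exp(-12\log^2(10b/a))$. Then
\[
\E\min\big(\P(A\mid Y),\epsilon\big)\ge\tfrac54\,b\epsilon .
\]
The same holds with $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
Put $q=1/(12\log(10b/a))<\frac12$, so that $\epsilon^q=a/(10b)$. On $[0,1]$ define
\[
\psi(x)=\begin{cases}q\epsilon^{q-1}x,&x\le\epsilon,\\ x^q-(1-q)\epsilon^q,&x\ge\epsilon,\end{cases}
\qquad\xi(x)=(x^{q/2}-\epsilon^{q/2})_+ .
\]
Then $\psi$ is concave and $C^1$, $\psi(0)=0$, $\psi(1)\ge0.9$, and
\begin{equation}\label{eq:psi}
-\tfrac12\psi''=\tfrac{2(1-q)}q(\xi')^2\ge\tfrac1q(\xi')^2\ \ (x\neq\epsilon),\qquad\psi(x)\le2\xi(x)^2+2\epsilon^{q-1}\min(x,\epsilon).
\end{equation}

Move along the chain from $X$ to $Y$, and let $w$ be the conditional probability of $A$ given the current state. By Jensen's inequality, the expectation of a concave function of $w$ never decreases. Suppose that the conclusion fails. Then at every state $\E\min(w,\epsilon)<\frac54b\epsilon$, and so $\P(w>\epsilon)\le\frac54b\le\frac56$. Put $Z=\E\psi(w)-a/4$. By~\eqref{eq:psi}, at every state,
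\begin{equation}\label{eq:Z}
Z\le2\,\E\xi(w)^2\le2\,\P(w>\epsilon)\le\tfrac52b .
\end{equation}
Also $(\E\xi(w))^2\le\P(w>\epsilon)\,\E\xi(w)^2$, so $\Var\,\xi(w)\ge\frac16\E\xi(w)^2$.

Initially $w=\one_A$ and $Z\ge a/2$, and $Z$ never decreases. During a Gaussian step, Lemmas~\ref{lem:bruijn} and~\ref{lem:stab} give
\[
\frac{\mathrm dZ}{\mathrm dt}\ge\frac1q\,\E\|\nabla\xi(w_t)\|^2\ge\frac{\E\xi(w_t)^2}{6q(C+t)}\ge\frac Z{12q(C+t)} .
\]
The total length is at least $1$, so at the end $Z\ge\frac a2e^{1/(12q)}=5b$. This contradicts~\eqref{eq:Z}.

With $X$ and $Y$ exchanged, traverse the chain backwards and use the second case of Lemma~\ref{lem:bruijn}. The last display then holds for $-\mathrm dZ/\mathrm dt$, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logistic}]
Let $A\in\sigma(X)$ and $B\in\sigma(Y)$ have probabilities $a=1/(1+e^u)$ and $b=1/(1+e^v)$. Lemma~\ref{lem:leak} holds in both directions, so we may assume $x:=u-v\ge0$. We claim that
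\begin{equation}\label{eq:cross}
\P(A\setminus B)\ge\tfrac1{12}\min(a,1-b)\,e^{-24(x+3)^2}\ge\min(a,1-b)\,e^{-250(1+x^2)} .
\end{equation}
The second inequality follows from $(x+3)^2\le10(1+x^2)$. For the first, there are three cases.

\emph{Case $v\ge0$.} Here $a\le b\le\frac12$ and $b/a\le e^x$. With $w=\P(A\mid Y)$, Lemma~\ref{lem:leak} gives
\[
\P(A\setminus B)=\E[w\one_{B^c}]\ge\E\min(w,\epsilon)-b\epsilon\ge\tfrac14b\epsilon\ge\tfrac14a\,e^{-12(x+3)^2}.
\]

\emph{Case $u\le0$.} Write $A\setminus B=B^c\setminus A^c$. The first case, applied to $B^c$ and $A^c$ with $X$ and $Y$ exchanged, gives the same bound with $1-b$ in place of $a$.

\emph{Case $v<0<u$.} Both $a$ and $1-b$ lie in $[\frac12e^{-x},\frac12]$. Choose an intermediate state $V$ with PI length at least $1$ on each side. Put $w=\P(A\mid V)$ and $w'=\P(B^c\mid V)$. Lemma~\ref{lem:leak}, with $\frac23$ in the role of $b$, gives $\E\min(w,\epsilon)\ge\frac56\epsilon$ for some $\epsilon\ge\epsilon_0:=e^{-12(x+3)^2}$. Since $\E\min(w,\epsilon)\le\frac\epsilon2(1+\P(w>\epsilon/2))$, we get $\P(w>\epsilon_0/2)\ge\frac23$. The same holds for $w'$. By the Markov property,
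\[
\P(A\setminus B)=\E[ww']\ge\tfrac13(\epsilon_0/2)^2 .
\]
This proves~\eqref{eq:cross}.

We now bound the same probability for the logistic dynamics. Its drift is bounded by $1$, so $|S_t-S_0|\le\Delta:=t+\sqrt2|W_t|$, and $\Delta$ is independent of $S_0$. The density of $\ell$ is at most $a$ on $(u,\infty)$. Therefore
\[
\P(S_0>u,\ S_t\le v)\le\P(u<S_0\le v+\Delta)\le a\,\E(\Delta-x)_+ .
\]
Since $(S_0,S_t)$ and $(-S_t,-S_0)$ have the same law, the bound also holds with $1-b$ in place of $a$. Moreover $(\Delta-x)_+\le\Delta e^{250(\Delta^2-x^2)}$, and $\E[\Delta e^{250\Delta^2}]\to0$ as $t\to0$. Choose $t=c_0>0$ such that this expectation is at most $e^{-250}$. Then~\eqref{eq:cross} gives $\P(S_0>u,S_{c_0}\le v)\le\P(A\setminus B)$. Subtracting both sides from $a$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

By the Gaussian isoperimetric inequality (see~\cite{BL}), a real $b$-Lipschitz function of a standard Gaussian vector has the law of $\zeta(G)$, for some nondecreasing $b$-Lipschitz $\zeta$. This property passes to weak limits, because quantile functions converge.

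Put $Y=X+W_T$. Let $B$ be a Borel set with $0<\P(Y\in B)<1$, and let $w(x)=\P(x+W_T\in B)$. By the Neyman--Pearson lemma, $\sfN^{-1}\circ w$ is $T^{-1/2}$-Lipschitz. So $w(X)$ has the law of $\sfN(\zeta(G))$, where $\zeta$ is nondecreasing and $b$-Lipschitz with $b=\sqrt{C/T}$.

Choose $\kappa$ with $\E\,\sfN(bG+\kappa)=\P(Y\in B)$. The function $bz+\kappa-\zeta(z)$ is nondecreasing. Hence $\sfN(bz+\kappa)-\sfN(\zeta(z))$ can change sign only from negative to positive. It has $\gamma$-mean zero, so its integral over each half-line $(u,\infty)$ is nonnegative. If $A\in\sigma(X)$ and $\P(A)=\gamma(u,\infty)$, the Hardy--Littlewood rearrangement inequality now gives
\[
\P(A\cap\{Y\in B\})=\E[\one_Aw(X)]\le\E[\one_{G>u}\,\sfN(\zeta(G))]\le\P(G>u,\ bG+G'>-\kappa),
\]
where $G'\sim\gamma$ is independent of $G$. The event $\{bG+G'>-\kappa\}$ has probability $\P(Y\in B)$. The correlation of $G$ and $bG+G'$ is $(1+T/C)^{-1/2}$, as required. \qed

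\section{Ornstein--Uhlenbeck Process}\label{app:ou}

\subsection{Tightness}

\begin{proposition}\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\nu=\N(0,\beta^{-1}I)$, and let $\mathrm d\rho_0/\mathrm d\pi$ be a nondecreasing function of the first coordinate. For ULA take $\eta<1/\beta$ and $M=1-\beta\eta$. With $\alpha$ the optimal LSI constant of $\pi$, both algorithms satisfy $\sfD_\Phi(\rho_k\dvert\pi)=\sfH^\gamma_\Phi(k\tau)$ for all $\Phi$ and $k$.
\item[(ii)] Theorem~\ref{thm:prox}(a) is false with $k\tau$ in place of $k\tau-3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For ULA, $\pi=\N(0,\alpha^{-1}I)$ with $\alpha=(1-M^2)/(2\eta)$, so $e^{-\tau}=M$. For the Proximal Sampler, $\alpha=\beta$ and $\E[X_1\mid X_0]=X_0/(1+\alpha\eta)$. In both cases the coordinates of $\sqrt\alpha X_k$ are independent stationary Gaussian autoregressions with coefficient $e^{-\tau}$. The claim follows from~\eqref{eq:ratio}.

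(ii) Let $\delta=10^{-3}$. Let $\nu$ have density proportional to $\delta\varphi$ on $[-1,1]$ and to $\varphi$ elsewhere on $\R$. By the Holley--Stroock perturbation lemma~\cite{HS}, it satisfies an LSI with constant $\alpha=\delta$. Its density is at most $2\delta$ on $[-1,1]$. Since $(X_1,Y_0)$ and $(X_0,Y_0)$ have the same law in the stationary chain,
\[
\P(X_0>0\ge X_1)\le\P(X_0Y_0\le0)\le\P(|X_0|\le|W_\eta|)\le4\delta\sqrt\eta+\eta .
\]
For $h=2\cdot\one_{(0,\infty)}$, the TV distance after one iteration is therefore at least $\frac12-8\delta\sqrt\eta-2\eta$. The comparison curve for TV at time $\tau$ equals
\[
\frac12-\frac1\pi\arccos\frac1{1+\delta\eta}=\frac12-(1+o(1))\frac{\sqrt{2\delta\eta}}\pi\qquad(\eta\to0).
\]
This is smaller for small $\eta$, because $8\delta<\sqrt{2\delta}/\pi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

Suppose that a density $g$ satisfies $\int_z^\infty h^\gamma\D\gamma\le\int_z^\infty g\D\gamma$ for all $z$. Since $\bT_t$ is self-adjoint and $\bT_t\one_{(z,\infty)}$ is nonnegative and nondecreasing, the same inequalities hold for $\bT_th^\gamma$ and $\bT_tg$. The sets $\{\bT_th^\gamma>y\}$ are half-lines, so $\E_\gamma(\bT_th^\gamma-y)_+\le\E_\gamma(\bT_tg-y)_+$. By~\eqref{eq:rep}, $\sfH^\gamma_\Phi(t)\le\E_\gamma\Phi(\bT_tg)$.

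Now $\int_z^\infty h^\gamma\D\gamma$ is the largest value of $\rho_0(A)$ subject to $\pi(A)=\sfN(-z)$. So we may take $g=Q\one_{(u,\infty)}$ in (i) and $g(z)=e^{mz-m^2/2}$ in (ii). Evaluating $\bT_tg$ at $e^{-t}=r$ gives the stated bounds. \qed

\subsection{Proof of Proposition~\ref{prop:which}}

All expectations here are under $\gamma$.

(i) After subtracting a multiple of $x-1$, we may assume $\Phi(x)=o(x)$ at infinity. Then $\Phi$ is nonincreasing, and $\Phi(1-\delta)>0$ for some $\delta\in(0,1)$ because $\Phi$ is not affine. Let $g_m(z)=1-\delta+\delta e^{mz-m^2/2}$. As $m\to\infty$, $g_m\to1-\delta$ in probability. The variables $\Phi(g_m)$ are uniformly integrable, since $g_m\ge1-\delta$ and $\E g_m=1$. So $\E\Phi(g_m)\to\Phi(1-\delta)$. As $\bT_tg_m=g_{me^{-t}}$, the ratio defining $\varepsilon^\gamma_\Phi(t)$ tends to $1$.

(ii) Here $\Phi\ge0$, and $\omega$ is nondecreasing on $[1,\infty)$.

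\emph{Necessity.} Suppose $\varepsilon^\gamma_\Phi(t)<1$, and put $r=e^{-t}$. By (i), $\omega\to\infty$. Take $g=x\one_{(u,\infty)}$ with $x=1/\sfN(-u)\to\infty$, and let $\rho=(\bT_tg)\gamma$. The half-line $E=(ru/2,\infty)$ satisfies $\rho(E)\to1$ and $\gamma(E)=x^{-r^2/4+o(1)}$. Hence
\[
\rho\big(\bT_tg<x^{r^2/5}\big)\le\rho(E^c)+x^{r^2/5}\gamma(E)\to0 .
\]
It follows that $(1-o(1))\,\omega(x^{r^2/5})\le\E\Phi(\bT_tg)\le\varepsilon^\gamma_\Phi(t)\,(\Phi(0)+\omega(x))$. This gives the condition with $K=5/r^2$.

\emph{Sufficiency.} Implied constants below depend only on $\Phi$. Put $\Psi(y)=\Phi(1+y)$ for $y\ge0$, with right derivative $\Psi'$. The hypotheses give $\Psi(2y)\lesssim\Psi(y)$ for $y\geq0$ and $\Phi(1+y)\lesssim\Psi(|y|)$ for $y\ge-1$. They also give $\Psi'(y)\lesssim\omega(y)\lesssim y^n$ for $y\ge2$ and some $n\ge1$.

Fix $\epsilon>0$. Iterating the growth condition, choose $K$ and then $R\ge2^K$ such that $\omega(R)\ge1/\epsilon$ and $\omega(x^{1/K})\le\epsilon\,\omega(x)$ for $x\ge R$. Let $g$ be a density with $D=\E\Phi(g)<\infty$. Put $g_1=\min(g,R)$, $g_2=(g-R)_+$ and $\delta=\E g_2\le\min(1,\epsilon D)$. Since $\bT_tg-1=(\bT_tg_1-\E g_1)+\bT_tg_2-\delta$,
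\[
\E\Phi(\bT_tg)\lesssim\E\Psi(|\bT_tg_1-\E g_1|)+\E\Psi(\bT_tg_2)+\delta .
\]
We have $\Var(\bT_tg_1)\le e^{-2t}\E(g_1-1)^2$, so the first term is at most $C_Re^{-2t}D$, where $C_R$ depends only on $\Phi$ and $R$.

For the second term, let $q=n+3$ and $p=1+e^{-2t}(q-1)$. Take $t$ so large that $K(p-1)q\le1$. For $s\ge2$, split $g_2$ at height $s^K$, and use Gaussian hypercontractivity $\|\bT_t\|_{p\to q}\le1$~\cite{Gro}:
\[
\E(\bT_tg_2-s)_+\le\E[g_2\one_{g_2>s^K}]+s^{1-q}\big(s^{K(p-1)}\delta\big)^{q/p}\le\E[g_2\one_{g_2>s^K}]+\delta s^{-n-1}.
\]
Now $\Psi(y)\le\Psi'(2)y+\int_{(2,\infty)}(y-s)_+\D\Psi'(s)$ and $\int_{(2,\infty)}s^{-n-1}\D\Psi'(s)<\infty$. Therefore
\[
\E\Psi(\bT_tg_2)\lesssim\delta+\E\big[g\,\omega(g^{1/K})\one_{g>R}\big]\lesssim\epsilon D .
\]
Thus $\varepsilon^\gamma_\Phi(t)\lesssim\epsilon+C_Re^{-2t}$ for large $t$. Choose $\epsilon$ small and then $t$ large. \qed

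\end{document}
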